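# Clustering without Clusters: Minimax Rates for Agnostic Preference Learning from Offline Logs and Active Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized preference learning combines an offline log of pairwise comparisons from many users with a few comparisons from the user being served. Existing guarantees assume that users form a few clusters or share a low-dimensional reward model. We remove this assumption. The population is arbitrary, each logged user contributes $n$ comparisons, and the test user answers $N$. The learner must match the best partition of the population into $J$ groups, each served by one policy whose density relative to the logging policy is at most $K$.

We first show that fixing $J$ policies offline loses order $1/n$, however large $N$ is. We then give an algorithm without this floor. Two comparisons per logged user suffice for its gap to vanish at a dimension-free rate, and one comparison never suffices. For fixed $J\ge3$ and $N\ge n^6JK\log K$, the minimax gap is
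$$n^{-1/2}\,(K/N)^{1/4}$$
up to a factor $(\log K)^{1/4}$. This is the geometric mean of the offline floor $1/n$ and the bandit rate $\sqrt{K/N}$. For fixed even $n$ and $3\le J\le K$, the minimax gap is $(J^{2/n}K/N)^{1/4}$ up to the same factor. The size of the policy class affects only the number of logged users. The lower bounds hold for Bradley–Terry–Luce users, adaptive queries and arbitrarily many logged users.

## 1 Introduction

A system that adapts to one person's preferences has two sources of information. One is a log of comparisons made by other people, which may contain many users but few comparisons from each. The other is the person being served, who can answer a limited number of questions.

Liu et al. [1] formalize this combination as offline clustering of preference learning with active-data augmentation. Their users have linear rewards in $\mathbb R^d$ and form $J$ clusters. Their algorithms pool users whose estimated parameters are close and then query the test user. Two restrictions remain.

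- When users are only approximately clustered, the guarantee contains a bias term that grows with the amount of pooled data from dissimilar users.
- A user with fewer than $d$ comparisons has confidence radius above one. Two such users are linked only if the clustering threshold exceeds the diameter of the parameter set.

Clustering can be useful even when no clusters exist. Two users may differ in almost every coordinate and still be well served by the same policy. We therefore study *agnostic clustering*. Nothing is assumed about the population, and the benchmark is the best *menu* of $J$ policies, with each user assigned to their favorite. This is the most that any partition into $J$ groups can deliver.

There are two obstacles. (1) *The log does not identify the best menu.* With $n$ comparisons per user it reveals only the first $n$ moments of the population, and the value of a menu is not a function of these. (2) *The test user cannot learn alone.* Their budget should not depend on the dimension or on the size of the policy class. This leads to two questions:

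*(1) Can shallow logs and a dimension-free number of active comparisons match the best clustering of an arbitrary population? (2) At what rate can active comparisons replace offline ones?*

**Table 1.** Summary of results. Here $\tau=K\log K/N$, and there are sufficiently many logged users.

| Result | Method | Condition | Gap to the best $J$-clustering |
|---|---|---|---|
| Uniform convergence, as in [13] | Empirically best menu | none | $O\big(\sqrt{K\log J/n}+\sqrt{J\log J/N}\big)$ |
| Theorem 1 | Algorithm 1 | none | $O_J(1/n+1/\sqrt N)$ |
| Theorem 2 | Any list of $M$ policies fixed offline | any $N$ | $\Omega\big(1/(n\sqrt{\log 2M})\big)$ |
| **Theorem 3(a)** | Algorithm 2 | $n\ge2$ | $O\big((J\tau/n^2)^{1/4}+(J\tau)^{1/3}\big)$ |
| **Theorem 3(b)** | Algorithm 2 | even $k\le n$ | $O\big((kJ^{2/k}\tau)^{1/4}\big)$ |
| **Theorem 4(a)** | Any learner | $n=1$ | $\Omega(1)$ |
| **Theorem 4(b)** | Any learner | none | $\Omega\big(\min\{1/n,(K/(n^2N))^{1/4}\}+1/\sqrt N\big)$ |
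| **Theorem 4(c)** | Any learner | $J\le K$ | $\Omega_n\big(\min\{1,(J^{2/n}K/N)^{1/4}\}\big)$ |

The lower bounds assume $J\ge3$ and $K\ge4$. Our contributions are as follows.

**(i) Model formulation.** We assume no clusters, separation, linearity or choice model. The benchmark also covers learned low-dimensional representations and adaptive questionnaires designed with full knowledge of the population (Corollary 2).

**(ii) Results for offline clustering.** Choosing $J$ policies from the log and using active data to assign the test user is inconsistent. Its gap converges to $\Theta_J(1/n)$ as $N\to\infty$.

**(iii) Algorithm and results for active-data augmentation.** Algorithm 2 removes this floor for every $n\ge2$. It covers the policy class by distributions that we call *diffuse cells*. A user whose values vary within a cell can improve on the cell's mean policy. For the other users, a polynomial of degree $n$ certifies from the log that little is lost. The guarantee does not offset losses on some users by gains on others.

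**(iv) Matching lower bounds.** For fixed $J$, we determine the minimax gap when $N\le Kn^2$ and when $N\ge n^6JK\log K$. In the second range, gap $\varepsilon$ requires $n^2N\approx K/\varepsilon^4$, so doubling the depth of the log divides the test user's effort by four. For fixed even $n$ and $J\le K$, we also determine the dependence on $J$.

The results are statistical, and the algorithms are not computationally efficient. Between the two ranges in (iv), the bounds do not match.

Section 2 reviews related work and Section 3 defines the problem. Sections 4 and 5 treat the two models, and Section 6 gives the lower bounds. Section 7 concludes. All proofs are in the appendix.

## 2 Related Works

**Heterogeneous Preference Learning.** Clustering of bandits [2, 3, 4] and its offline preference version [1] assume that users share reward parameters. Work on personalized alignment uses shared representations [5], user diversity [6], detected clusters [7], or a population model that guides questions to a new user [8, 9]. We compete with the best clustering whether or not the population has such structure.

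**Segmentation and Mixtures.** Our benchmark is the segmentation objective of Kleinberg, Papadimitriou and Raghavan [10], who assume that all preferences are known. Kleinberg and Sandler [11] use second moments to recommend from very few observations per user, under a mixture model. Mixed regression from small batches likewise combines second moments with a few larger batches [12]. These are the closest precedents for the usefulness of two comparisons per user, and they assume a mixture model.

**Learning to Learn.** Agnostic bounds for learning a hypothesis family [13, 14] require the number of samples per task to grow with the desired accuracy. Aliakbarpour et al. [15] learn an $r$-dimensional representation from $r+2$ samples per task in the realizable case. They allow task-specific input distributions, which we do not. We are not aware of an earlier agnostic guarantee whose error vanishes at a fixed number of samples per training task.

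**Techniques.** The rate $1/n$ for learning a population from $n$ observations per member is due to Tian, Kong and Valiant [16], and Theorem 1 applies their idea. Lemma 2 belongs to the family of low-entropy measure decompositions [17, 18]. Its conclusion is a form of entropic independence [19], and its proof uses the optimality conditions for mixture likelihoods [20]. The final selection step is a standard Gibbs posterior [21]. The lower bounds use moment matching along a hidden direction, as in [22]. The main new ingredients are the pairing of a local policy improvement with a self-normalized polynomial certificate, and the populations of Lemma 6.

## 3 Setting

**Notations.** We write $[s]=\{1,\dots,s\}$ and $(t)_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants, and subscripts indicate further dependence.

### 3.1 Problem Formulation

The context set $\mathcal X$ and action set $\mathcal A$ are finite and of arbitrary size. The context distribution $\rho$ and the logging policy $\pi_0(a\mid x)$ are known and have full support.

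We identify a policy with its density relative to $\pi_0$. Thus a policy is a function $\pi\ge0$ with $\sum_a\pi_0(a\mid x)\pi(x,a)=1$ for every $x$. We write $a\sim\pi$ for a draw from it, and
$$\langle h,\pi\rangle=\mathbb E_{x\sim\rho,\,a\sim\pi}\,h(x,a).$$
The learner is given a finite class $\Pi$ of policies, all satisfying $\pi\le K$, where $K\ge2$. With $K$ actions and uniform logging, every policy satisfies this bound.

A user $u$ is an arbitrary function $g_u:\mathcal X\times\mathcal A^2\to[-1,1]$. Asked to compare $a$ with $a'$ in context $x$, the user gives an answer $y\in\{\pm1\}$ with mean $g_u(x,a,a')$, independently of other answers. Put
$$f_u(x,a)=\mathbb E_{a'\sim\pi_0}\,g_u(x,a,a'),\qquad V_u(\pi)=\langle f_u,\pi\rangle\in[-1,1].$$
Up to an affine change, $V_u(\pi)$ is the win rate of $\pi$ against the logging policy. Section 5.3 translates our results to Bradley–Terry–Luce (BTL) rewards.

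The *population* $P$ is an arbitrary distribution over users. The log contains $U$ independent users from $P$. Each answers $n$ independent comparisons $(x_u^i,a_u^i,a_u'^i,y_u^i)$, where $x\sim\rho$ and $a,a'\sim\pi_0$ independently. For each of these,
$$\mathbb E[\,y\,\pi(x,a)\mid u\,]=V_u(\pi).\tag{1}$$

A fresh test user $u\sim P$ then answers $N$ adaptively chosen comparisons. The learner outputs a policy $\hat\pi$, which need not belong to $\Pi$. Its gap is
$$\mathrm{Gap}_J=\max_{\pi_1,\dots,\pi_J\in\Pi}\ \mathbb E\max_{j\in[J]}V_u(\pi_j)\;-\;\mathbb E\,V_u(\hat\pi).$$

We consider two models.

- **Offline clustering model.** The learner fixes a list of $M$ policies using the log alone and serves the test user one of them.
- **Active-data augmented model.** The output may depend arbitrarily on the log and the test user's answers.

The minimax gap in the second model is
$$R(n,N,J,K)=\sup_{\mathcal X,\mathcal A,\rho,\pi_0,\Pi}\ \inf_{U,\ \text{learner}}\ \sup_P\ \mathrm{Gap}_J .$$

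**Remark 1 (Imbalanced Logs).** Users may be logged under different known distributions with bounded importance weights. Inserting the weights in (1) changes only the required $U$. Unlike [1], we do not allow arbitrary fixed designs.

### 3.2 Representative Applications

In language-model alignment, $\pi_0$ is a base model and $\Pi$ is a family of fine-tuned models close to it. The log consists of votes from occasional annotators, and a menu is a set of $J$ model variants. In recommendation, a menu assigns one ranking rule to each of $J$ market segments. In both cases a long-term user may supply more comparisons than a typical logged user.

## 4 Algorithm for the Offline Clustering Model

We begin with the natural approach, which learns the menu offline and uses active data only for assignment.

### 4.1 Algorithm Design

For $l\le n$ and $\pi_1,\dots,\pi_l\in\Pi$, estimate the moment $\mathbb E\prod_{i\le l}V_u(\pi_i)$ by
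$$\frac1U\sum_{u}\prod_{i=1}^{l}y_u^i\,\pi_i(x_u^i,a_u^i).\tag{2}$$
By linearity, this gives an estimate $\widehat{\mathbb E}F$ of $\mathbb EF$ for every polynomial $F$ of degree at most $n$ in the variables $(V_u(\pi))_{\pi\in\Pi}$. Let $\|F\|_{\rm c}$ be the sum of the absolute values of its coefficients.

> **Algorithm 1: Offline Clustering by Moments**
>
> 1. **Input:** the log, $\Pi$, $J$ and $N$.
> 2. Let $F_n$ be the best uniform approximation of $\max_jv_j$ on $[-1,1]^J$ by a polynomial of degree $n$.
> 3. Choose $\pi_1,\dots,\pi_J\in\Pi$ to maximize $\widehat{\mathbb E}F_n(V_u(\pi_1),\dots,V_u(\pi_J))$.
> 4. For each $j$, ask the test user $\lfloor N/J\rfloor$ comparisons with $x\sim\rho$, $a\sim\pi_j$ and $a'\sim\pi_0$.
> 5. **Output:** the policy with the largest mean answer.

### 4.2 Theoretical Results for Algorithm 1

**Lemma 1 (Moment Estimation).** With probability at least $1-\delta$, every polynomial $F$ of degree at most $n$ satisfies
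$$|\widehat{\mathbb E}F-\mathbb EF|\le\|F\|_{\rm c}\,K^n\sqrt{\frac{2\big(n\log(2|\Pi|)+\log(1/\delta)\big)}{U}}.$$

**Theorem 1.** If $U\ge(C_JK)^{2n}\log(2|\Pi|)$, then Algorithm 1 satisfies $\mathrm{Gap}_J\le C_J(1/n+1/\sqrt N)$.

The first term does not decrease with $N$. This cannot be avoided, even with a much longer list.

**Theorem 2.** Let $J\ge3$, let $K\ge4$ be an integer, and let $n,M\ge1$. There is an environment in which, for all $U$ and $N$, every learner in the offline clustering model has
$$\mathrm{Gap}_J\ge\frac{c}{n\sqrt{\log 2M}}$$
on some population of BTL users.

A list that achieves gap $\varepsilon\ll1/n$ must therefore contain $\exp(\Omega(1/(n\varepsilon)^2))$ policies. The next section builds a family of about this entropy and lets the test user's answers search it.

## 5 Algorithm for the Active-data Augmented Model

### 5.1 Algorithm Design

The algorithm groups policies rather than users. Fix a parameter $H\ge1$.

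**Definition 1 (Diffuse Cell).** A distribution $\nu$ on $\Pi$, with mean policy $p_\nu=\mathbb E_{\pi\sim\nu}\pi$, is a *diffuse cell* if, for every $h:\mathcal X\times\mathcal A\to\mathbb R$,
$$\log\mathbb E_{\pi\sim\nu}\,e^{H\langle h,\pi\rangle}\le H\,\mathbb E_{x\sim\rho}\log\mathbb E_{a\sim p_\nu}e^{h(x,a)}.\tag{3}$$

In words, values under $\nu$ concentrate like an average of $H$ independent draws. For a user $u$, define
$$Q_\nu(u)=H\operatorname{Var}_{\pi\sim\nu}V_u(\pi),\qquad t_{\pi,\nu}(u)=V_u(\pi)-V_u(p_\nu).$$
The first quantity measures how much the user cares about the choice within the cell. The second is the advantage of $\pi$ over the cell's mean.

**Certificates.** We use one of two polynomials to control this advantage. Let $r=\lfloor n/2\rfloor\ge1$, let $T_r$ be the Chebyshev polynomial of degree $r$, and put
$$w(s)=\frac{1-T_r(1-2s)/T_r(1+2r^{-2})}{s+r^{-2}}.$$
The numerator vanishes at $s=-r^{-2}$, so $w$ is a polynomial of degree $r-1$. The certificates are
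$$\Psi_{\pi,\nu}=\tfrac34\,H\,t_{\pi,\nu}^2\,w(Q_\nu)\tag{4}$$
and, for an even $k$ with $2\le k\le n$,
$$\Psi_{\pi,\nu}=\big(Ht_{\pi,\nu}^2/k\big)^{k/2}.\tag{5}$$
Both have degree at most $n$ in the user's values, so the log estimates their means.

**Offline Design.** The learner seeks finitely supported distributions $q$ and $(q_\pi)_{\pi\in\Pi}$ on diffuse cells such that
$$\mathbb E_{\nu\sim q_\pi}\big[\widehat{\mathbb E}\,\Psi_{\pi,\nu}\big]+\frac{\mathrm{KL}(q_\pi\|q)}{H\log K}\le4\qquad\text{for every }\pi\in\Pi.\tag{6}$$
These constraints are convex. They require every policy to be certified by cells that are not too rare under $q$.

**Local Improvement.** Given estimates $\hat V(\pi)$ of the test user's values, define for each cell
$$\hat h(x,a)=\frac{H\operatorname{Cov}_{\pi\sim\nu}\big(\pi(x,a),\hat V(\pi)\big)}{p_\nu(x,a)},\qquad
\hat\pi_\nu(x,a)=p_\nu(x,a)\Big(1+\frac{\gamma(x,a)-\bar\gamma(x)}2\Big).\tag{7}$$
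Here $0/0=0$, $\gamma$ is $\hat h$ clipped to $[-1,1]$, and $\bar\gamma(x)=\mathbb E_{a\sim p_\nu}\gamma(x,a)$. Then $\hat\pi_\nu$ is a policy with density at most $2K$.

> **Algorithm 2: Active-data Augmented Search over Diffuse Cells**
>
> 1. **Input:** the log, $\Pi$, $N$, $H$, and certificate (4) or (5).
> 2. Find $q$ satisfying (6). If there is none, output any policy.
> 3. Ask the test user two batches of $m=\lfloor N/2\rfloor$ comparisons, drawn as in the log. Let $\hat V(\pi)$ and $\hat V'(\pi)$ be the two batch averages of $y\,\pi(x,a)$.
> 4. For each cell in the support of $q$, form $\hat\pi_\nu$ from $\hat V$ by (7).
> 5. Set $\eta=\min\big\{1/(3K),\sqrt{H\log K/(Km)}\big\}$.
> 6. **Output:** $\hat\pi_\nu$, where $\nu$ is drawn with probability proportional to $q(\nu)\exp\big(\eta m\hat V'(\hat\pi_\nu)\big)$.

### 5.2 Theoretical Results for Algorithm 2

The first lemma splits any distribution on policies into diffuse cells, at an information cost that does not depend on $\Pi$.

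**Lemma 2 (Decomposition into Diffuse Cells).** Every distribution $\nu_0$ on $\Pi$ is a finite mixture $\sum_iq_i\nu_i$ of diffuse cells with
$$\sum_iq_i\,\mathrm{KL}(\nu_i\|\nu_0)\le H\log K.$$
Moreover, every diffuse cell $\nu$ satisfies
$$\operatorname{Var}_{\nu}\langle h,\pi\rangle\le\frac{\langle h^2,p_\nu\rangle}H\quad\text{for all }h,\qquad
\mathbb E_{\nu}e^{s\,t_{\pi,\nu}(u)}\le e^{s^2/(2H)}\quad\text{for all }u,s.\tag{8}$$
In particular, $0\le Q_\nu\le1$.

The next lemma shows that variation within a cell can be turned into value.

**Lemma 3 (Local Improvement).** For every diffuse cell and every test user,
$$\mathbb E\big[V_u(\hat\pi_\nu)\mid u\big]\ge V_u(p_\nu)+\frac{Q_\nu(u)}4-\frac{HK}{4m}.$$

It therefore suffices to control $t_{\pi,\nu}-Q_\nu/4$, which is what the certificates do.

**Lemma 4 (Certificates).** For either certificate, every diffuse cell, every user and every $\pi\in\Pi$,
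$$\Psi_{\pi,\nu}\ge0,\qquad\mathbb E_{\pi'\sim\nu}\Psi_{\pi',\nu}\le1,\qquad t_{\pi,\nu}-Q_\nu/4\le G(\Psi_{\pi,\nu}).$$
Here $G(s)=\sqrt{2s/H}/r+2s/H$ for (4), and $G(s)=\sqrt{k/H}\,s^{1/k}$ for (5). Also $\|\Psi_{\pi,\nu}\|_{\rm c}\le(CH)^{n/2}$.

**Lemma 5 (Feasibility).** Suppose that $|\widehat{\mathbb E}\Psi_{\pi,\nu}-\mathbb E\Psi_{\pi,\nu}|\le1$ for all $\pi\in\Pi$ and all diffuse cells. Then (6) has a solution. Every solution satisfies, for all $\pi\in\Pi$,
$$\mathbb E_{\nu\sim q_\pi}\mathbb E_u\Psi_{\pi,\nu}(u)\le5,\qquad\mathrm{KL}(q_\pi\|q)\le5H\log K.$$

These lemmas give the main upper bound. Let $v(u)$ be the expected value that Algorithm 2 delivers to user $u$, given the log.

**Theorem 3.** Let $n\ge2$ and $\tau=K\log K/N$. Use either

- (a) certificate (4), with $\varepsilon=(J\tau/n^2)^{1/4}+(J\tau)^{1/3}$; or
- (b) certificate (5), with $\varepsilon=(kJ^{2/k}\tau)^{1/4}$.

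Suppose that $\varepsilon\le1$ and $U\ge(CNK^2)^n\log(2N|\Pi|)$, and set $H=\varepsilon^2/\tau$. Then, for every population and all $\pi_1,\dots,\pi_J\in\Pi$,
$$\mathbb E\Big(\max_{j\in[J]}V_u(\pi_j)-v(u)\Big)_+\le C\varepsilon.$$
In particular, $\mathrm{Gap}_J\le C\varepsilon$.

The rate in (a) balances two terms. Values within a cell have standard deviation at most $H^{-1/2}$, and a polynomial of degree $n$ resolves this standard deviation down to $H^{-1/2}/n$. Searching the cells costs $\sqrt{H\tau}$. The product of the two terms is $\sqrt\tau/n$ for every $H$, so the best balance is their geometric mean.

**Remark 2 (Guarantee for Every Group).** The positive part lies inside the expectation. Hence no group of users of mass $p$, however it is defined, gains more than $C\varepsilon/p$ per member on average by switching to a menu of its own.

**Remark 3 (Number of Logged Users).** For fixed $n$, the required $U$ is polynomial in $N$, $K$ and $\log|\Pi|$. It is exponential in $n$. With fewer users, the theorem can be applied to a smaller number of comparisons from each.

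### 5.3 Further Results for BTL Rewards and Richer Benchmarks

A BTL user has a reward $r_u$ with $|r_u|\le1$ and $g_u(x,a,a')=\tanh\big((r_u(x,a)-r_u(x,a'))/2\big)$. This includes the linear model of [1]. Let
$$\mathrm{SubOpt}_u(\pi)=\mathbb E_x\max_ar_u(x,a)-\langle r_u,\pi\rangle,\qquad S_J=\min_{\pi_1,\dots,\pi_J\in\Pi}\mathbb E\min_j\mathrm{SubOpt}_u(\pi_j).$$

**Corollary 1.** For any population of BTL users, under the conditions of Theorem 3,
$$\mathbb E\,\mathrm{SubOpt}_u(\hat\pi)\le\tfrac52S_J+C\varepsilon.$$
If each logged and active comparison is repeated $\ell=\lceil4\log N\rceil$ times, a variant of the algorithm achieves $S_J+C\varepsilon\log(e\ell)$.

If the users form $J$ exact clusters whose optimal policies lie in $\Pi$, then $S_J=0$. Two comparisons per logged user then give vanishing average suboptimality, with no separation between clusters. We do not claim that the rate is optimal in this special case.

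**Corollary 2.** Let $b\ge1$ be an integer and $n\ge b+1$. With sufficiently many logged users, $N=O(bK\log K/\varepsilon^4)$ comparisons suffice to come within $O(\varepsilon)$ of each of the following benchmarks.

- (a) Any procedure that knows $P$, asks the test user $b$ adaptive binary questions of any kind, and outputs a policy in $\Pi$.
- (b) The value $\max_{\phi\in\Phi}\mathbb E\max_{\|\theta\|_2\le B}V_u(\pi_{\phi,\theta})$, where $\pi_{\phi,\theta}\propto e^{\theta^\top\phi}$ and $\Phi$ is a finite class of feature maps into the unit ball of $\mathbb R^{d'}$. Here $B\ge1$, $K=e^{2B}$ and $b=\lceil d'\log_2(1+2B/\varepsilon)\rceil$.

In (b), the depth of the log grows only logarithmically with $1/\varepsilon$, and the users need not follow the low-dimensional model.

## 6 Lower Bounds and Minimax Rates

**Theorem 4.** Let $J\ge3$, let $K\ge4$ be an integer, and let $n,N\ge1$. Write $R=R(n,N,J,K)$.

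- (a) If $n=1$, then $R\ge c$.
- (b) In general, $R\ge c\min\{1/n,\ (K/(n^2N))^{1/4}\}+c/\sqrt N$.
- (c) If $J\le K$, then $R\ge c\,n^{-2}\min\{1,\ (J^{2/n}K/N)^{1/4}\}$.

These bounds hold for populations of BTL users, whether value is measured by $V_u$ or by reward.

The hard populations contain two kinds of users. *Weak* users have a slight preference for a hidden policy. *Decoy* users are served optimally by one of two obvious policies, so the learner cannot beat the benchmark on them. The decoys' opinions about the remaining actions cancel the weak users' contribution to the first $n$ moments. The log is then independent of the hidden policy, and each weak user must find it alone.

Theorems 1, 3 and 4 together give the following rates.

**Corollary 3 (Minimax Rates).** Let $J\ge3$ and let $K\ge4$ be an integer.

- If $N\le Kn^2$, then $R=\Theta_J(1/n+1/\sqrt N)$.
- If $n\ge2$ and $N\ge n^6JK\log K$, then
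$$c\Big(\frac{K}{n^2N}\Big)^{1/4}\le R\le C\Big(\frac{JK\log K}{n^2N}\Big)^{1/4}.$$
- If $n$ is even, $J\le K$ and $N\ge J^{2/n}K$, then
$$c_n\Big(\frac{J^{2/n}K}{N}\Big)^{1/4}\le R\le C_n\Big(\frac{J^{2/n}K\log K}{N}\Big)^{1/4}.$$

Offline clustering is thus optimal for small active budgets and strictly suboptimal for large ones. Some coverage condition is necessary, since the floor $1/n$ returns for every $N$ as $K\to\infty$. Algorithm 2 draws its questions at random, so in the last two cases adaptive selection improves the worst-case rate by at most the stated factors.

## 7 Conclusion

The benefit of clustering does not require clusters. Two comparisons per logged user and a dimension-free number from the test user match the best clustering of any population, provided the learner does not commit to a clustering offline. For large active budgets, the optimal error is the geometric mean of the offline and active errors.

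Two questions remain. For $Kn^2<N<n^6JK\log K$ and fixed $J$, our bounds differ by a factor of at most $(N/K)^{1/12}$, up to powers of $\log K$. It is also open for which policy classes these rates can be attained in polynomial time.

## Appendix

## A Detailed Proofs

### A.1 Proof of Lemma 1

The comparisons of a user are independent given the user. By (1), each summand in (2) is therefore unbiased. It is bounded by $K^n$, and there are at most $n|\Pi|^n\le(2|\Pi|)^n/2$ moments. Hoeffding's inequality and a union bound prove the claim for monomials. Linearity gives it for all $F$. ∎

### A.2 Proof of Theorem 1

By Lemma 7(a) and (b), $F_n$ approximates the maximum within $C_J/n$ and has coefficient norm at most $C_J^n$. Apply Lemma 1 with $\delta=1/(2n)$. For a large enough constant in the condition on $U$, the estimated value of every menu is then within $(C_J+1)/n$ of its true value. The selected menu is thus $O_J(1/n)$-optimal in expectation.

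If $N\ge J$, each of the test user's $J$ values is estimated by a mean of $\lfloor N/J\rfloor$ bounded unbiased answers. The assignment therefore loses $O(\sqrt{J\log(2J)/N})$. If $N<J$, the claim is trivial. ∎

### A.3 Proof of Lemma 2

For any policy $p$, define a function on $\Pi$ by
$$\ell_p(\pi)=e^{H\langle\log p,\pi\rangle}=\prod_{x,a}p(x,a)^{H\rho(x)\pi_0(a\mid x)\pi(x,a)},$$
with $0^0=1$. It depends continuously on $p$, so the convex hull of these functions is compact. Let $Z=\sum_iq_i\ell_{p_i}$, with all $q_i>0$, maximize $\mathbb E_{\nu_0}\log Z$ over this hull.

The constant policy $p=1$ gives $\ell_p=1$. Hence $\mathbb E_{\nu_0}\log Z\ge0$, and $Z>0$ on the support of $\nu_0$. Differentiating in the direction of $\ell_p$ gives
$$\mathbb E_{\nu_0}[\ell_p/Z]\le1\quad\text{for every policy }p.\tag{9}$$
The $q$-average of the left side over the $p_i$ equals one, so equality holds at each $p_i$. Thus $\nu_i=\nu_0\ell_{p_i}/Z$ is a probability distribution, and $\sum_iq_i\nu_i=\nu_0$.

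Apply (9) to the policy $p(x,a)=p_i(x,a)e^{h(x,a)}/\mathbb E_{a'\sim p_i}e^{h(x,a')}$. For this policy,
$$\ell_p(\pi)=\ell_{p_i}(\pi)\exp\big(H\langle h,\pi\rangle-H\,\mathbb E_x\log\mathbb E_{a\sim p_i}e^{h}\big).$$
We obtain (3) for $\nu_i$, with $p_i$ in place of the mean policy. Replace $h$ by $\lambda h$ and compare first-order terms as $\lambda\to0$ from both sides. This gives $\mathbb E_{\nu_i}\langle h,\pi\rangle=\langle h,p_i\rangle$ for all $h$. So $p_i$ is the mean of $\nu_i$, the cell is diffuse, and $p_i\le K$. Consequently,
$$\sum_iq_i\,\mathrm{KL}(\nu_i\|\nu_0)=H\sum_iq_i\langle\log p_i,p_i\rangle-\mathbb E_{\nu_0}\log Z\le H\log K.$$

Finally, let $\nu$ be any diffuse cell. Comparing second-order terms in (3) for $\lambda h$ gives
$$H\operatorname{Var}_\nu\langle h,\pi\rangle\le\mathbb E_x\operatorname{Var}_{a\sim p_\nu}h\le\langle h^2,p_\nu\rangle.$$
For $h=sf_u/H$, Hoeffding's lemma bounds the right side of (3) by $sV_u(p_\nu)+s^2/(2H)$. This proves (8). ∎

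### A.4 Proof of Lemma 3

Fix $u$ and write $p=p_\nu$, $Q=Q_\nu(u)$ and $f=f_u$. By the definition of $\hat h$, every function $h$ satisfies
$$\langle h\hat h,p\rangle=H\operatorname{Cov}_\nu\big(\langle h,\pi\rangle,\hat V(\pi)\big).\tag{10}$$
Take $h=\hat h$, and apply Cauchy–Schwarz and (8). This gives $\langle\hat h^2,p\rangle\le H\operatorname{Var}_\nu\hat V$.

Each $\hat V(\pi)$ is unbiased and has variance at most $\langle\pi,\pi\rangle/m\le K/m$. Hence
$$\mathbb E\langle\hat h^2,p\rangle\le Q+HK/m.$$

Let $\bar f(x)=\mathbb E_{a\sim p}f(x,a)$. Since $\langle\bar f,\pi\rangle$ does not depend on $\pi$, identity (10) gives
$$\mathbb E\langle(f-\bar f)\hat h,p\rangle=Q.$$
We also have $|f-\bar f|\le2$ and $|\hat h-\gamma|=(|\hat h|-1)_+\le\hat h^2/4$. Therefore
$$\mathbb EV_u(\hat\pi_\nu)-V_u(p)=\tfrac12\,\mathbb E\langle(f-\bar f)\gamma,p\rangle\ge\tfrac12\Big(Q-\tfrac12\big(Q+HK/m\big)\Big)=\frac Q4-\frac{HK}{4m}.\qquad∎$$

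### A.5 Proof of Lemma 4

Write $t=t_{\pi,\nu}$ and $Q=Q_\nu$.

**Certificate (4).** The polynomial $T_r$ is convex on $[1,\infty)$, with $T_r(1)=1$ and $T_r'(1)=r^2$. Hence $T_r(1+2r^{-2})\ge3$. Since $|T_r|\le1$ on $[-1,1]$,
$$\tfrac23\le(s+r^{-2})\,w(s)\le\tfrac43\qquad\text{for }s\in[0,1].$$
It follows that $\mathbb E_{\pi\sim\nu}\Psi=\tfrac34Q\,w(Q)\le1$, and that $\Psi\ge Ht^2/(2(Q+r^{-2}))\ge0$. Thus
$$t\le\sqrt{\frac{2\Psi Q}H}+\frac1r\sqrt{\frac{2\Psi}H}\le\frac Q4+\frac{2\Psi}H+\frac1r\sqrt{\frac{2\Psi}H}.$$

**Certificate (5).** For $s>0$, we have $t^k\le(k/(es))^k(e^{st}+e^{-st})$. Taking $s=\sqrt{kH}$ in (8) gives
$$\mathbb E_\nu t^k\le2\big(k/(eH)\big)^{k/2}\le(k/H)^{k/2}.$$
So $\mathbb E_\nu\Psi\le1$. Also $|t|=G(\Psi)$ and $Q\ge0$.

**Coefficients.** The coefficient norm is submultiplicative, with $\|t\|_{\rm c}\le2$ and $\|Q\|_{\rm c}\le2H$. Since $|w|\le4r^2/3$ on $[0,1]$, Lemma 7(b) bounds the coefficient norm of $w$ by $C^r$. Both certificates therefore have norm at most $(CH)^{n/2}$. ∎

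### A.6 Proof of Lemma 5

Let $\mathcal C\subseteq\mathbb R^\Pi$ be the set of vectors that dominate, coordinate by coordinate, the left sides of (6) for some design. It is convex because relative entropy is jointly convex.

Given a distribution $\nu_0$ on $\Pi$, take the decomposition of Lemma 2. Set $q_\pi(\nu_i)=q_i\nu_i(\pi)/\nu_0(\pi)$ on the support of $\nu_0$, and $q_\pi=q$ elsewhere. By Lemma 4 and the accuracy hypothesis, the $\nu_0$-average of the first term in (6) is at most $2$. Moreover,
$$\mathbb E_{\nu_0}\mathrm{KL}(q_\pi\|q)=\sum_iq_i\,\mathrm{KL}(\nu_i\|\nu_0)\le H\log K.$$
So, for every $\nu_0$, some vector in $\mathcal C$ has $\nu_0$-average at most $3$.

Suppose that $\mathcal C$ missed the open orthant of vectors with all coordinates below $4$. A separating hyperplane would then give a distribution $\nu_0$ under which every vector in $\mathcal C$ has average at least $4$. This is a contradiction, so (6) is feasible.

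The last two claims follow from (6), because $\widehat{\mathbb E}\Psi\ge\mathbb E\Psi-1$ and both $\mathbb E\Psi$ and relative entropy are nonnegative. ∎

### A.7 Proof of Theorem 3

In both cases, $\varepsilon\le1$ implies $N\ge2$ and $1\le H\le1/\tau\le N$. By Lemmas 1 and 4, the hypothesis of Lemma 5 holds with probability at least $1-1/N$. Its failure contributes at most $2/N=O(\varepsilon)$. We now fix a log for which it holds.

**Selection.** Fix the test user and the first batch. Write $v_\nu=V_u(\hat\pi_\nu)$ and $\hat v_\nu=\hat V'(\hat\pi_\nu)$. Each centered summand of $\hat v_\nu$ is bounded by $3K$ and has variance at most $2K$. Since $\eta\le1/(3K)$ and $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\,e^{\eta m(\hat v_\nu-v_\nu)}\le e^{2K\eta^2m}.$$

Let $\hat q$ be the output distribution of the algorithm. Two applications of Lemma 9 give, for every $\pi\in\Pi$,
$$\begin{aligned}
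\eta m\,\mathbb E_{\hat q}v_\nu&\ge\eta m\,\mathbb E_{\hat q}\hat v_\nu-\mathrm{KL}(\hat q\|q)-\log\mathbb E_qe^{\eta m(\hat v_\nu-v_\nu)}\\
&\ge\eta m\,\mathbb E_{q_\pi}\hat v_\nu-\mathrm{KL}(q_\pi\|q)-\log\mathbb E_qe^{\eta m(\hat v_\nu-v_\nu)}.
\end{aligned}$$
Take expectations over the second batch, using Jensen's inequality. Then take expectations over the first batch, using Lemma 3. With Lemma 5, we obtain
$$v(u)\ge\mathbb E_{\nu\sim q_\pi}\Big[V_u(p_\nu)+\frac{Q_\nu(u)}4\Big]-\frac{HK}{4m}-\frac{5H\log K}{\eta m}-2K\eta.$$
Because $m\ge N/3$ and $H\tau=\varepsilon^2\le1$, the last three terms total at most $C\varepsilon$.

**Comparison with a menu.** The function $G$ of Lemma 4 is nonnegative, increasing and concave. Hence, for every user and every $\pi\in\Pi$,
$$V_u(\pi)-v(u)\le G\big(\mathbb E_{\nu\sim q_\pi}\Psi_{\pi,\nu}(u)\big)+C\varepsilon.$$
Bound the maximum of the $J$ arguments of $G$ by their sum. Jensen's inequality and Lemma 5 then give
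$$\mathbb E_u\Big(\max_jV_u(\pi_j)-v(u)\Big)_+\le G(5J)+C\varepsilon.$$

In case (a), $r\ge n/3$, so
$$G(5J)\le C\Big(\frac{\sqrt{J\tau}}{n\varepsilon}+\frac{J\tau}{\varepsilon^2}\Big)\le C\varepsilon.$$
In case (b), $G(5J)\le CJ^{1/k}\sqrt{k\tau}/\varepsilon=C\varepsilon$. ∎

### A.8 Proofs of Corollaries 1 and 2

**Corollary 1.** On $[-2,2]$, the derivative of $\tanh(s/2)$ lies in $[1/5,1/2]$. In each context, $f_u(x,a)$ is therefore an increasing function of $r_u(x,a)$, with slope in this interval. For every policy,
$$\tfrac15\,\mathrm{SubOpt}_u(\pi)\le\mathbb E_x\max_af_u(x,a)-V_u(\pi)\le\tfrac12\,\mathrm{SubOpt}_u(\pi).$$
The first claim now follows from Theorem 3.

For the second claim, replace the $\ell$ answers to each comparison by
$$\tilde y=\frac1{\log(e\ell)}\sum_{i\le\ell,\ i\text{ odd}}\frac{y_1\cdots y_i}{i}\in[-1,1].$$
By the power series of $\operatorname{artanh}$, the mean of $2\log(e\ell)\,\tilde y$ differs from the reward difference by $O(\tanh(1)^\ell)=O(1/N)$. The proof of Theorem 3 uses only that answers lie in $[-1,1]$, so it applies to $\tilde y$. Rescaling proves the claim. ∎

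**Corollary 2.** In (a), the procedure has at most $2^b$ possible outputs once its random seed is fixed. Its value is therefore at most that of the best menu of size $J=2^b$.

In (b), a directional derivative of $V_u(\pi_{\phi,\theta})$ in $\theta$ is an average of covariances of variables bounded by one. The value is thus $1$-Lipschitz in $\theta$. Take an $\varepsilon$-net of the ball with at most $2^b$ points, and let $\Pi$ contain the corresponding policies for all $\phi\in\Phi$. Their densities are at most $e^{2B}$.

In both cases, apply Theorem 3(b) with the even $k\in\{b,b+1\}$, for which $J^{2/k}\le4$. ∎

### A.9 The Hard Populations

**Reduction to tables.** Let $\rho$ be uniform on a context set divided into $D$ equal blocks. Let $\pi_0$ be uniform on $K$ actions. Let $\Pi$ consist of the deterministic policies that are constant on blocks.

A *table* is an array $\mu\in[-1,1]^{D\times K}$. From a table, generate a BTL user by drawing independent rewards $r(x,a)\in\{\pm1\}$, with mean $\mu(b,a)$ when $x$ lies in block $b$. Because rewards take only two values,
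$$g(x,a,a')=\tfrac12\tanh(1)\,\big(r(x,a)-r(x,a')\big).$$
Gaps in value and gaps in reward are therefore proportional, and we work with reward. We use three facts.

1. Given $\mu$, the probability of any record of $n$ comparisons is a polynomial of degree at most $n$ in $\mu$. The law of the log thus depends only on the first $n$ moments of the table.
2. By Jensen's inequality, the value of a menu is at least $\mathbb E\max_j\langle\mu,\pi_j\rangle$.
3. The test user's answers can be simulated by revealing at most $2N$ rewards. Each newly revealed reward is an independent sign whose mean is an entry of $\mu$. Rewards in unqueried contexts keep conditional mean $\mu$, so
$$\mathbb E\langle r,\hat\pi\rangle\le\mathbb E\langle\mu,\hat\pi\rangle+2N/|\mathcal X|.$$

We take the blocks large enough that the last term is negligible.

Call two of the actions *anchors*, and identify the other $k=K-2\ge2$ actions with $\mathbb Z_k$. For $\omega\in\mathbb Z_k^D$ and $0\le j<L\le k$, *hidden policy $j$* plays $\omega_b+j$ in block $b$.

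**Lemma 6 (Hidden Populations).** There is an absolute constant $C_1>1$ with the following property. Let $\alpha=1/(10n)$ and $0<\delta\le\alpha/3$. Suppose that one of these cases holds:

- (i) $L=1$, $D\delta^2\le\alpha^2$ and $\Lambda=27$;
- (ii) $L=1$, $n=1$ and $\Lambda=2$;
- (iii) $W:=L^{2/n}/C_1\ge1$, $D\delta^2\le\alpha^2W$ and $\Lambda=n+1$.

Then there are a sign-symmetric law $A$ on $\{\pm1\}^D$, a number $\vartheta\ge1/(2\Lambda)$, and laws $P_\omega$ on tables whose first $n$ moments do not depend on $\omega$. Each $P_\omega$ has the following form.

- With probability $\vartheta$, the table is *weak*. An index $j$ is drawn uniformly and $\xi\sim A$. Entry $(b,\omega_b+j)$ equals $\delta\xi_b$, and all other entries equal $-\delta$.
- Otherwise the table is a *decoy*, meaning that one anchor is optimal in every block.

*Proof.* In case (i), let $A$ be the uniform law conditioned on $|\sum_b\xi_b|\le2\sqrt D$. This event has probability at least $3/4$. In the other cases, let $A$ be uniform. Write $\equiv$ for equality of all moments of degree at most $n$, including total mass.

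**Step 1: a polynomial curve of populations.** For $\delta\le|s|\le1/4$, an *$s$-table* has anchor entries $2s-3\delta$ and $\delta-2s$ in every block. Its other entries are $s\,\xi(b,a)$, for signs $\xi(b,a)$. If $|s|\ge3\delta$, one anchor is at least $|s|$, so every $s$-table is a decoy.

Let $B(s)$ be the law of the $s$-table whose signs are independent with mean $-\delta/s$. It does not depend on $\omega$. Let $F_j(s)$ be the same law, except that the $D$ signs on hidden policy $j$ are drawn from $A$. Put $F(s)=L^{-1}\sum_jF_j(s)$. Then $F(\delta)$ is the law of a weak table.

For a sign $\xi$ of mean $-\delta/s$, the moment $\mathbb E(s\xi)^i$ equals $s^i$ for even $i$ and $-\delta s^{i-1}$ for odd $i$. The law $A$ does not depend on $s$, and the anchors are affine in $s$. Every moment of $F(s)$ of degree at most $n$ is therefore a polynomial in $s$ of degree at most $n$.

**Step 2: extrapolation.** Let $S=\{s:\alpha\le|s|\le1/4\}$. Let $p$ be a polynomial of degree at most $n$, and let $\|p\|$ be its maximum modulus on $[-1/4,1/4]$. By Lemma 7(c), $|p'|\le5n\|p\|$ on $[-\alpha,\alpha]$. Hence
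$$\|p\|\le\max_S|p|+\|p\|/2,$$
and so $|p(\delta)|\le2\max_S|p|$.

By duality and Carathéodory's theorem, there are finitely many points $s_i\in S$ and weights $\lambda_i$, with $\sum_i|\lambda_i|\le2$, such that $p(\delta)=\sum_i\lambda_ip(s_i)$ for all such $p$. They do not depend on $\omega$. Step 1 gives
$$F(\delta)\equiv\sum_i\lambda_iF(s_i).\tag{11}$$

**Step 3: domination.** We claim that for each $s\in S$ there is a nonnegative measure $E(s)$ on $s$-tables with
$$E(s)\equiv\Lambda B(s)-F(s).\tag{12}$$
Put $\beta=\delta/s$, so that $|\beta|\le1/3$. Let $B_0$ be the law of $D$ independent signs with mean $-\beta$.

*Case (i).* Here $D\beta^2\le1$. On the support of $A$,
$$\prod_b(1-\beta\xi_b)\ge\exp\big(-2|\beta|\sqrt D-D\beta^2\big)\ge e^{-3}.$$
Thus $A\le\frac43e^3B_0\le27B_0$, and the right side of (12) is already nonnegative.

*Case (ii).* Take $B(s)$, but give the signs on the hidden policy mean $-2\beta$. This matches the mass and the first moments in (12).

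*Case (iii).* Here $D\beta^2\le W$. The projection of $dA/dB_0$ onto polynomials of degree at most $n$ has squared $L^2(B_0)$ norm
$$\sum_{i\le n}\binom Di\Big(\frac{\beta^2}{1-\beta^2}\Big)^i\le e(2W)^n.$$
Let $C_0$ be the constant of Lemma 8, and set $C_1=2eC_0^2$. Every polynomial $p$ of degree at most $n$ that is nonnegative on $\{\pm1\}^D$ then satisfies
$$\mathbb E_Ap\le\sqrt e\,(2W)^{n/2}C_0^n\,\mathbb E_{B_0}p\le L\,\mathbb E_{B_0}p.$$
By Farkas' lemma, there is a probability law $B'$ on $\{\pm1\}^D$ with
$$B_0\equiv L^{-1}A+(1-L^{-1})B'.$$

Next, define a random subset $I$ of the $L$ hidden policies. For $|T|\le n+1$, let
$$\Pr(I=T)=\sum_{i=0}^{n+1-|T|}(-1)^i\binom{L-|T|}{i}L^{-|T|-i},$$
and give larger sets probability zero. These numbers are nonnegative, because the terms alternate and do not increase in magnitude. Möbius inversion shows that $\Pr(I\supseteq T)=L^{-|T|}$ for $|T|\le n+1$. So the membership indicators are $(n+1)$-wise independent with mean $1/L$, and $|I|\le n+1$.

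Given $I$, draw the signs on hidden policy $j$ from $A$ if $j\in I$, and from $B'$ otherwise. Do this independently across $j$, which is possible because the hidden policies occupy disjoint entries. Draw the remaining signs as in $B(s)$, and call the resulting law $Y_I$.

A monomial of degree at most $n$ involves at most $n$ hidden policies. Hence
$$\mathbb E\,Y_I\equiv B(s),\qquad\mathbb E\big[\mathbf 1\{j\in I\}\,Y_I\big]\equiv F_j(s)/L.$$
The measure $E(s)=\mathbb E[(n+1-|I|)\,Y_I]$ is therefore nonnegative and satisfies (12).

**Step 4: cancellation.** Consider the nonnegative measure
$$F(\delta)+\sum_{\lambda_i>0}\lambda_iE(s_i)+\sum_{\lambda_i<0}|\lambda_i|F(s_i).$$
By (11) and (12), it has the same first $n$ moments as $\Lambda\sum_{\lambda_i>0}\lambda_iB(s_i)$. The latter does not depend on $\omega$ and has mass at most $2\Lambda$. Every term except $F(\delta)$ is supported on decoys. Normalizing gives $P_\omega$. ∎

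In the remaining proofs, $\omega$ is uniform. By fact 1, it is independent of the log for every $U$. We use the menu consisting of the two anchors and the $L$ hidden policies.

On a decoy table, this menu is optimal among all policies. On a weak table, hidden policy $j$ has expected reward $0$. An arbitrary policy has reward $-\delta+2\delta X$ on that table, where $X$ is the fraction of its probability mass placed on entries equal to $+\delta$. Up to the negligible term in fact 3, the average reward gap is therefore at least
$$\frac{\delta\,(1-2\,\mathbb EX)}{2\Lambda}\qquad\text{whenever }\mathbb EX\le\tfrac12,\tag{13}$$
where the expectation is conditional on the test user being weak.

### A.10 Proof of Theorem 2

Use case (i) of Lemma 6, with $D=\lceil32\log2M\rceil$ and $\delta=\alpha/\sqrt D$. The learner's list is independent of $\omega$ and of the test user.

Allow the learner to pick the best listed policy with full knowledge of $r$. By Hoeffding's maximal inequality, replacing $r$ by $\mu$ changes the expected maximum by at most $\sqrt{2\log M/|\mathcal X|}$. This replaces fact 3, and it is negligible for large blocks, uniformly in $N$.

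Given $\xi$, the quantity $X$ for a fixed policy is an average of $D$ independent variables in $[0,1]$. Its mean is at most half the fraction of positive signs. The same maximal inequality gives
$$\mathbb E\max_{\text{list}}X\le\frac14+\sqrt{\frac{\log M}{2D}}\le\frac38.$$
By (13), the gap is at least $c\delta$. ∎

### A.11 Proof of Theorem 4

We first show that
$$N\le\frac{kD}{1536\,\delta^2}\quad\Longrightarrow\quad\mathbb EX\le\frac7{16}.\tag{14}$$

Tell the learner that the user is weak, and reveal $j$ and $\xi$. The positions $\omega_b+j$ remain independent and uniform. Regard the output policy as a random guess of one action per block.

Put $m_0=16N/D$. The learner sees at most $2N$ signs, so at most $D/8$ blocks receive more than $m_0$ of them.

Fix a block $b$ with $\xi_b=1$, and fix the positions in the other blocks. Stop the learner just before it would see more than $m_0$ signs from block $b$. Let $\mathbb P_a$ be the law of the stopped interaction when the positive entry of that block is $a$. Let $\mathbb P_\circ$ be the law when the block has no positive entry.

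The relative entropy between signs of means $-\delta$ and $\delta$ is at most $3\delta^2$. The chain rule therefore gives
$$\sum_a\mathrm{KL}(\mathbb P_\circ\|\mathbb P_a)\le3\delta^2m_0.$$
By Pinsker's and Jensen's inequalities,
$$\frac1k\sum_a\mathbb P_a(\text{not stopped, and the guess is }a)\le\frac1k+\sqrt{\frac{3\delta^2m_0}{2k}}\le\frac12+\frac18.$$
In expectation, half the blocks have $\xi_b=1$. Hence $\mathbb EX\le\frac18+\frac12\cdot\frac58=\frac7{16}$, which proves (14). By (13), the gap is then at least $c\delta/\Lambda$.

**Part (a).** Use case (ii) of Lemma 6 with $\delta=1/30$. Take $D$ large enough for (14).

**Parts (b) and (c).** For $W\ge1$, set
$$\delta=\min\Big\{\frac\alpha3,\ \Big(\frac{\alpha^2Wk}{3072N}\Big)^{1/4}\Big\},\qquad D=\Big\lfloor\frac{\alpha^2W}{\delta^2}\Big\rfloor.$$
Then $D\delta^2\le\alpha^2W$ and $D\ge\alpha^2W/(2\delta^2)$, so (14) applies.

Case (i), with $W=1$, gives the first term of (b). For the second term, use one block and the equal mixture of two tables. In each, a different anchor has mean $\delta=c/\sqrt N$, and all other entries equal $-\delta$. The menu of the two anchors has reward at least $\delta$. By Pinsker's inequality, no learner identifies the test user's table with probability above $3/4$. The gap is thus $\Omega(1/\sqrt N)$. Taking the larger of the two bounds proves (b).

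For (c), put $L=J-2\le k$. If $L^{2/n}\ge C_1$, use case (iii) with $W=L^{2/n}/C_1$. Since $\Lambda=n+1$ and $L\ge J/3$, this gives the claim. Otherwise $J^{2/n}\le9C_1$, and the claim follows from (b). ∎

## B Technical Lemmas

**Lemma 7 (Polynomial Approximation [23]).**

- (a) *Jackson's theorem.* Every $1$-Lipschitz function on $[-1,1]^J$ is uniformly within $C_J/n$ of a polynomial of degree at most $n$.
- (b) For $n\ge1$, a polynomial of degree at most $n$ in $J$ variables that is bounded by one on $[0,1]^J$ has coefficient norm at most $C_J^n$. This follows by expanding it in Chebyshev polynomials.
- (c) *Bernstein's inequality.* If $p$ has degree at most $n$ and $|p|\le1$ on $[-a,a]$, then $|p'(s)|\le n/\sqrt{a^2-s^2}$ for $|s|<a$.

**Lemma 8 (Hypercontractivity [24, Chapter 10]).** There is an absolute constant $C_0\ge1$ with the following property. Under any product law on $\{\pm1\}^D$ in which each sign has probability at least $1/3$, every polynomial $p$ of degree at most $n$ satisfies $\|p\|_2\le C_0^n\|p\|_1$.

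**Lemma 9 (Gibbs Variational Principle [21]).** For distributions $q,q'$ on a finite set and any function $h$,
$$\mathbb E_{q'}h-\mathrm{KL}(q'\|q)\le\log\mathbb E_qe^h,$$
with equality when $q'\propto qe^h$.
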